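# HOW MUCH CAN ONE MORE VIEW SAVE IN A MASKING AUDIT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masking audit finds the best of $G$ sparse-attention selectors by evaluating masked views of independent documents. We ask how far the total number of views can fall when more views are allowed on each document. We study a frozen predictor with zero-one loss. Each view reveals only its loss, the losses on a document have an arbitrary joint law, and a document's views are chosen before any of them is seen. We compare optimal expected costs instance by instance, assuming a unique best selector and error probability $\delta\le 1/G$.

Fix $q\ge2$ and let $G$ be large. Raising the limit from $q$ to $q+1$ views per document can divide the cost by a factor of order $G/\log G$. Removing the limit can divide it by a factor of order $G/\log\log G$. Both factors are the largest possible, and we determine the order for every intermediate limit. One instance attains all of these savings. Its losses obey relations that $q+1$ views can check and $q$ views cannot exploit.

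## 1 INTRODUCTION

An auditor compares many pruning rules on a collection of contracts. The third rule happens to fail exactly when the first two both fail. The auditor can check this relation by applying all three masks to the same contract. Confirming that exceptions have frequency below $\Delta$ takes about $1/\Delta$ contracts. Measuring an error rate to accuracy $\Delta$ takes about $1/\Delta^2$. After the cheap check, samples of the first two rules also measure the third. How much of an audit can such checks replace?

Anonymous (2027), the source paper, counts independent documents and evaluated views separately. Its Theorem 11 bounds the view cost by the sum of inverse squared gaps, up to logarithms. Its Corollaries 34 and 35 conclude that parallel views save documents without changing the order of the view cost. The lower bound behind this conclusion assumes independent losses within a document. Masks of one document need not have independent losses, and the source's multi-view estimator allows dependence.

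We determine how far dependence can improve this conclusion. The *width* of an audit is the largest number of views it evaluates on one document. The step from width one to width two can save an unbounded factor (Saad et al., 2023). Every later step has a bounded value, which we find for each fixed starting width. Our contributions hold under the assumptions in the abstract.

1. **Wide audits have a limited advantage over pairs (Section 4).** On every instance, width $r$ saves at most order $G\,2^s/(s\log G)$ over width two, where $s=\min\{r,\lfloor\log_2\log_2G\rfloor\}$.
2. **The limit is attained from every fixed width (Section 5).** For fixed $q\ge2$ and large $G$, one instance gives this saving from width $q$ to every width $r>q$. Thus no fixed width is instance-optimal, even within a factor $o(G/\log G)$ of the next width.

## 2 Problem Setup

We use one data source, one frozen predictor, and zero-one loss. A document induces a loss vector $L\in\{0,1\}^G$ with law $P$. Selector $g$ has risk $\mu_g=\mathbb E_PL_g$. An *instance* is a law with a unique optimal selector, written $*$. The gaps are $\Delta_g=\mu_g-\mu_*$. We write $P_S$ for the law of $L_S=(L_g)_{g\in S}$.

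Every such law occurs in the source's model with retention budget one. Take an independent fair label $Y$, and let block $g$ contain $Y\oplus L_g$. Selector $g$ retains that block, and the predictor returns the retained bit. A view and its label then reveal $L_g$ and nothing else about $L$.

**Definition 1 (Width and view cost).** In each round, an audit of width $q$ uses its past observations and private randomness to choose a nonempty set $S$ of at most $q$ selectors. It observes $L_S$ on a fresh document and pays $|S|$ views. It is *$\delta$-correct* if, on every instance, it stops almost surely and returns the optimum with probability at least $1-\delta$. Let $T_q(P,\delta)$ be the infimum of the expected cost on $P$ over these audits.

Choosing $S$ before seeing its losses is the convention of the source's Corollary 35. The audit does not inspect the unmasked document. It may be tuned to run quickly on $P$, but it must be correct on every instance. Our lower bounds therefore cover tuned audits. Proposition 5 removes tuning from the upper bounds as $\delta\to0$.

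Throughout, $G\ge16$, $0<\delta\le1/G$, and $\Lambda=\log(1/\delta)$. For a width $r\ge2$, put

$$s=\min\{r,\lfloor\log_2\log_2G\rfloor\},\qquad \kappa_r=s\,2^{-s}\log_2G. \tag{1}$$

Then $1\le\kappa_r\le\log_2G$. For fixed $r$, the order of $\kappa_r$ is $\log G$. For $r\ge\log_2\log_2G$, it is $\log\log G$. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_q$ hides a constant that depends only on $q$.

## 3 How Small Checks Certify the Best Selector

Call a law $Q$ a *rival* of $P$ if $\mathbb E_QL_g\le\mathbb E_QL_*$ for some $g\ne *$. An audit must gather evidence against every rival. This section gives one necessary condition and one sufficient condition. Both use standard arguments.

**Lemma 2 (Information constraint).** *Suppose a $\delta$-correct audit of width $r$ has finite expected cost $T$ on $P$. There are weights $n_S\ge0$, indexed by $1\le|S|\le r$, such that*

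$$M:=\sum_S|S|\,n_S=\frac{2T}{\Lambda},\qquad \sum_Sn_S\,\mathrm{KL}(P_S\|Q_S)\ge1\quad\text{for every rival }Q. \tag{2}$$

**Definition 3 (Certificate).** An *experiment* of width $q$ is a finite list of sets of size at most $q$, each evaluated on its own fresh document. Its cost is the total size of the sets. A *test* consists of a statistic $Z$ of one experiment, with $|Z|\le B$, and the claim

$$\mathbb E_QZ<\mathbb E_PZ+\varepsilon,$$

where $0<\varepsilon\le B$. Its *length* is $\ell=\mathrm{Var}_P(Z)/\varepsilon^2+B/\varepsilon$.

A *certificate* for $P$ is a family of at most $G^2$ tests such that every rival violates some claim. Its *price* is the sum, over its experiments, of the cost times the largest length of a test on that experiment.

Negating $Z$ gives claims in the other direction. Tests on the same experiment share their documents. A relation that always holds under $P$ has zero variance, so checking it has length $1/\varepsilon$.

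**Lemma 4 (Certificates give audits).** *If $P$ has a width-$q$ certificate of price $\Pi$, then $T_q(P,\delta)\lesssim\Pi\Lambda$.*

**Proposition 5 (Tuning is unnecessary at high confidence).** *Fix $G$ and $q$. There is a family of $\delta$-correct width-$q$ audits, independent of $P$, with the following property. On every instance with a width-$q$ certificate of price $\Pi$, the expected cost $T$ satisfies $\limsup_{\delta\to0}T/\Lambda\lesssim\Pi$.*

Every cost upper bound below comes from a certificate. Complete proofs are in Appendix A.

## 4 Why Wide Audits Cannot Save More

**Theorem 6 (Pairs simulate every width).** *For every instance $P$ and every $r\ge2$,*

$$T_2(P,\delta)\lesssim\frac{G}{\kappa_r}\,T_r(P,\delta).$$

The proof starts from an arbitrary wide audit. Equation (2) places the normalized loss differences $(L_g-L_*)/\Delta_g$ in one ellipsoid, up to a small remainder. Narrow queries contribute little to its trace, because $s$ bits have only $2^s$ outcomes. Wide queries contribute little to its radius, because each costs more than $s$ views.

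These two facts split the selectors into at most $\sqrt G$ groups whose members seldom disagree. A pair audit compares one leader per group with the optimum. It compares every other selector with its leader. Thus a cheap wide audit forces the existence of many cheap paired comparisons.

## 5 How One More View Attains the Limit

### 5.1 One instance for all larger widths

**Theorem 7 (Separation at every fixed width).** *Fix $q\ge2$. For all sufficiently large $G$ and every $0<\Delta\le1/16$, there is an instance $P$ on which at least $G/8$ selectors have the smallest positive gap $\Delta$, and*

$$T_q(P,\delta)\ge\frac{G\Lambda}{512\,\Delta^2},\qquad T_r(P,\delta)\lesssim_q\Big(\frac{\kappa_r}{\Delta^2}+\frac G\Delta\Big)\Lambda$$

*for every $r>q$ and every $\delta\le1/G$.*

A seed of about $\log_2\log G$ bits determines the losses of all the nearly optimal selectors. Each of these *hard* selectors is a function of $q$ selectors from a small pool. An audit of width $q+1$ checks these functions cheaply. It then estimates all hard risks together from the seed.

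The difficulty is that the pool must also be checked against the seed. Adding selectors for the wires of an ordinary circuit can ruin the lower bound. One wire may identify the seed on a rare event, and a pair audit can then check a hard selector on that event. We therefore secret-share the circuits. Three views verify each local step, while no $q-1$ views reveal enough to force a hard loss.

Taking $\Delta=1/G$ and using $T_q\le T_2$ gives the exact order.

**Corollary 8 (The value of additional views).** *Fix $q\ge2$. For all sufficiently large $G$, all $r>q$, and all $\delta\le1/G$,*

$$\sup_P\frac{T_q(P,\delta)}{T_r(P,\delta)}=\Theta_q\!\Big(\frac G{\kappa_r}\Big).$$

*The order is $G/\log G$ for $r=q+1$. It is $G/\log\log G$ for $r\ge\log_2\log_2G$.*

### 5.2 Richer views allow a larger saving

Theorem 6 needs its restriction to one-bit feedback. Suppose that a view reveals a symbol from a finite alphabet, and that the first bit of the symbol is the loss. Define instances and audits in the same way.

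**Proposition 9 (Content feedback).** *For $2\le q\le G-2$ and $\delta\le1/G$, there is an instance with fewer than $2G$ symbols per view on which $T_q/T_{q+1}\gtrsim G/q$.*

This simpler example uses polynomial secret sharing. The logarithms in Corollary 8 are the cost of carrying the shared information through one-bit views.

## 6 Related Work

**Dependent candidates.** Saad et al. (2023) is the closest earlier work. It uses the same joint-query protocol and cost, without a limit on width. For bounded losses, its pairwise guarantee is, up to a logarithm,

$$\sum_{g\ne*}\ \min_{k:\,\mu_k<\mu_g}\Big[\frac{\mathrm{Var}(L_g-L_k)}{(\mu_g-\mu_k)^2}+\frac1{\mu_g-\mu_k}\Big].$$

It also studies comparisons with convex combinations, and it leaves sharper lower bounds for general covariance open. On the instance of Theorem 7, the displayed sum has order $G/\Delta^2$. With $\Delta=1/G$, an unrestricted audit pays only order $(\log\log G)\Lambda/\Delta^2$.

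Recent work studies selective queries on shared questions (Kuang & Xia, 2026) and separates shared from independent inputs under heavy tails (arXiv:2612.30107). Simchowitz et al. (2016) use high-order dependence to hide a best subset. We know of no earlier result that determines the largest instance-wise saving between two widths $2\le q<r$.

**Sequential testing.** Lemma 2 is the change of measure of Kaufmann et al. (2016). Lemma 4 uses testing by betting (Waudby-Smith & Ramdas, 2024). Proposition 5 follows the estimate-then-confirm principle of Chernoff (1959). The trace bound used in Theorem 6 is an elementary case of Sudakov's covering inequality.

**Hiding and local checking.** Our witness adapts private circuits (Ishai et al., 2003), zero-knowledge checkable proofs (Kilian et al., 1997), and Tseitin's parity constraints. The pool uses small-bias spaces (Naor & Naor, 1993) and designs made of lines (Nisan & Wigderson, 1994). Proposition 9 uses the scheme of Shamir (1979). Adar et al. (2023) use secret sharing for lower bounds when samples are read a few bits at a time. We claim none of these ingredients as new.

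## 7 Conclusion

Parallel views can change the order of an audit's total cost. With one-bit feedback and $\delta\le1/G$, the largest saving over a fixed width $q\ge2$ has order $G/\log G$ for one more view and $G/\log\log G$ for unlimited views. The results count views and ignore the auditor's computation. The extremal instance is constructed, so it makes no claim about trained routers. We do not determine the sharp order for growing $q$, for constant $\delta$, or for views chosen adaptively within a document.

## REFERENCES

- T. Adar, E. Fischer, and A. Levi. Support testing in the huge object model. arXiv:2308.15988, 2023.
- Anonymous. Can accurate prediction tell sparse attention what to keep in LLMs? ICLR submission, 2027.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
- Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.
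- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- J. Kilian, E. Petrank, and G. Tardos. Probabilistically checkable proofs with zero knowledge. *STOC*, 1997.
- Q. Kuang and Y. Xia. Anytime-valid model evaluation with selective queries: Top-K identification and target qualification. arXiv:2611.37108, 2026.
- J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Comput.*, 1993.
- N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- E. M. Saad, G. Blanchard, and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- M. Simchowitz, K. Jamieson, and B. Recht. Best-of-K bandits. *COLT*, 2016.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
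- When shared inputs prevent heavy tails from slowing model selection: A minimax separation. arXiv:2612.30107, 2026.

## A Complete Proofs

### A.1 Proofs for Section 3

The *standard audit* cycles through the selectors one view at a time. It stops when one time-uniform Hoeffding interval lies below all the others. We run it at error level $\delta/2$. Its expected cost on a fixed instance is $O_P(\Lambda)$.

#### A.1.1 Proof of Lemma 2

Let $N_S$ count the rounds that use $S$, and put $n_S=2\mathbb E_PN_S/\Lambda$. Suppose first that $Q$ has a unique optimum other than $*$. Apply the chain rule and data processing to the event that the audit returns $*$. As in Kaufmann et al. (2016, Lemma 1), with each set treated as an arm,

$$\sum_S\mathbb E_P[N_S]\,\mathrm{KL}(P_S\|Q_S)\ge\mathrm{kl}(1-\delta,\delta)\ge(1-\delta)\Lambda-\log2\ge\Lambda/2.$$

A general rival has a minimizer $k\ne*$. Mix it with weight $\eta$ on the vector whose only zero loss is at $k$. This makes $k$ uniquely optimal and raises each divergence by at most $-\log(1-\eta)$. Let $\eta\to0$. □

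#### A.1.2 Proof of Lemma 4

Scale a test so that $B=1$, and write $\sigma^2=\mathrm{Var}_PZ$. Define its *bet* by

$$\xi=\theta(\mathbb E_PZ+\varepsilon-Z),\qquad \theta=\frac{\varepsilon}{6(\sigma^2+\varepsilon)}.$$

Then $|\xi|\le1/2$. A law $Q$ that violates the claim has $\mathbb E_Q\xi\le0$. Under $P$,

$$\mathbb E_P\frac{\xi}{1+\xi}\ge\mathbb E_P[\xi-2\xi^2]\ge\theta\varepsilon-2\theta^2(\sigma^2+\varepsilon)=\frac1{9\ell}. \tag{3}$$

Let $W$ be the product of $1+\xi$ over $n$ independent repetitions. Then $\mathbb E_QW\le1$ for a violating law, and $\mathbb E_PW^{-1}\le e^{-n/(9\ell)}$.

Make attempts $j=1,2,\ldots$ with $\alpha_j=\delta2^{-j-1}$. Repeat each experiment $\lceil9\ell_{\max}\log(2G^2/\alpha_j)\rceil$ times, where $\ell_{\max}$ is its largest test length. Return $*$ if every product is at least $1/\alpha_j$. After a failed attempt, advance the standard audit by one view, and return its answer if it stops.

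This procedure stops almost surely on every instance. By Markov's inequality, a rival passes attempt $j$ with probability at most $\alpha_j$. The total error is therefore at most $\delta$.

Under $P$, each test fails with probability at most $1/(2G^2)$. Each attempt thus succeeds with probability at least $1/2$. Since $\log G\le\Lambda$, the expected cost is $\lesssim\Pi\sum_j2^{-j}(\Lambda+j)\lesssim\Pi\Lambda$. □

#### A.1.3 Proof of Proposition 5

A *plan* consists of an answer, finitely many width-$q$ experiments $E$ with positive integer multiplicities $m_E$, and finitely many rational-valued bets $\xi\in[-1/2,1/2]$ on those experiments. We require that every law for which the answer is not uniquely optimal has $\mathbb E_Q\xi\le0$ for some bet. The plan's cost is $\sum_Em_E\,\mathrm{cost}(E)$. The *score* of a bet on $E$ is $m_E\mathbb E_P[\xi/(1+\xi)]$.

Given a certificate, take $m_E=\lceil27\ell_{\max}\rceil$ and round its bets slightly downward to rational values. By (3), this gives a plan of cost $O(\Pi)$ whose scores are all at least $2$.

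Enumerate the countably many plans. Keep the longest initial segment whose total cost and total number of bets are at most $\Lambda^{1/8}$. Estimate its scores from $\lceil\sqrt\Lambda\rceil$ repetitions of each experiment. This pilot costs $O(\Lambda^{5/8})$. By Hoeffding's inequality, all estimates are within $1/2$ except with probability $2\Lambda^{1/8}e^{-\Lambda^{1/4}/4}$.

Choose the cheapest plan whose estimated scores are all at least $3/2$. Run each of its experiments $m_E\lceil2\Lambda\rceil$ times on fresh documents. Return its answer if every product is at least $2/\delta$. If this fails, or if no plan qualifies, run the standard audit. Conditioning on the pilot shows that the error is at most $\delta$.

For small $\delta$, an accurate pilot selects a plan of cost $O(\Pi)$ with true scores at least $1$. Each product then falls short with probability at most $(2/\delta)e^{-2\Lambda}=2\delta$. The standard audit is thus used with probability $o(1)$. An inaccurate pilot adds $o(\Lambda)$ to the expected cost. □

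### A.2 Proof of Theorem 6

Take a $\delta$-correct width-$r$ audit with finite expected cost, and take $n_S$ and $M$ from Lemma 2. Put $R=M/\kappa_r$. By Lemma 4, it suffices to construct a width-two certificate of price $O(GR)$.

**Step 1: The inverse gaps have a small sum.** Let $n_g=\sum_{S\ni g}n_S$, so that $\sum_gn_g=M$. Form $Q$ from $P$ by resetting $L_g$ to zero with probability $1-\eta$, independently of everything else. The ratio of $P$ to $Q$ is at most $1/\eta$ where $L_g=1$, and at most $1$ elsewhere. Hence

$$\mathrm{KL}(P_S\|Q_S)\le\mathbf 1\{g\in S\}\,\mu_g\log(1/\eta).$$

If $\mu_*\ge\Delta_g$, choose $\eta=\mu_*/\mu_g$. This gives a rival, and $\mu_g\log(1/\eta)\le2\Delta_g$.

Otherwise $\mu_g<2\Delta_g$. Choose $\eta=1/G$, and also set $L_*$ to one with independent probability $\mu_g/G$. This gives a rival. The second change adds at most $-\log(1-\mu_g/G)\le4\Delta_g/G$ to each divergence.

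In both cases, (2) gives $1/\Delta_g\le2n_g\log G+4M/G$. Therefore

$$\sum_{g\ne*}\frac1{\Delta_g}\lesssim M\log G. \tag{4}$$

**Step 2: The normalized differences lie near an ellipsoid.** Work in the finite-dimensional space $L^2(P)$. Let $\mathbb B_1$ and $\mathbb B_2$ be the unit balls of $L^1(P)$ and $L^2(P)$. Conditional expectation given $L_S$ is an orthogonal projection $\mathsf E_S$ of rank at most $2^{|S|}$. Put

$$A=\sum_Sn_S\mathsf E_S,\qquad F_g=\frac{L_g-L_*}{\Delta_g}.$$

Suppose that $\|h\|_\infty\le1/4$ and $\langle h,Ah\rangle<1$. Set $\bar h=h-\mathbb E_Ph$ and $Q=(1-\bar h)P$. The inequality $-\log(1-y)\le y+y^2$ for $|y|\le1/2$ gives

$$\sum_Sn_S\mathrm{KL}(P_S\|Q_S)\le\sum_Sn_S\|\mathsf E_S\bar h\|_2^2\le\langle h,Ah\rangle<1.$$

Thus $Q$ is not a rival. Since $\mathbb E_PF_g=1$, we get $0<\mathbb E_QF_g=1-\langle h,F_g\rangle+\mathbb E_Ph$. Hence $\langle h,F_g\rangle<5/4$. Rescaling shows that every $h$ satisfies

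$$\langle h,F_g\rangle\le2\|A^{1/2}h\|_2+8\|h\|_\infty.$$

The right side is the support function of the compact convex set $2A^{1/2}\mathbb B_2+8\mathbb B_1$. It follows that

$$F_g=a_g+b_g,\qquad a_g\in2A^{1/2}\mathbb B_2,\qquad\|b_g\|_1\le8. \tag{5}$$

In particular, $\|a_g\|_2^2\le4M$.

**Step 3: The ellipsoid has a small cover.** Write $A=A_0+A_1$, where $A_0$ collects the sets with $|S|\le s$. The sequence $2^k/k$ is nondecreasing on the positive integers, so

$$\operatorname{tr}A_0\le M2^s/s=R\log_2G.$$

If $s=r$, then $A_1=0$. Otherwise $\kappa_r<2s$, so $\|A_1\|\le M/s\le2R$. Comparing support functions gives $A^{1/2}\mathbb B_2\subseteq A_0^{1/2}\mathbb B_2+A_1^{1/2}\mathbb B_2$.

Put $\rho^2=8R$. Let $\mathcal E$ be the projection of $A_0^{1/2}\mathbb B_2$ onto the eigenvectors of $A_0$ with eigenvalues $\lambda_i>\rho^2$. This projection moves each point by at most $\rho$.

Within its span, $\mathcal E$ contains the ball of radius $\rho$. A maximal $\rho$-separated subset of $\mathcal E$ therefore gives disjoint open balls of radius $\rho/2$ inside $\frac32\mathcal E$. By comparing volumes, its size is at most

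$$\prod_{\lambda_i>\rho^2}\frac{3\sqrt{\lambda_i}}{\rho}\le\exp\Big(\frac{2\operatorname{tr}A_0}{\rho^2}\Big)\le\sqrt G.$$

Here we used $\log(3\sqrt y)\le2y$ for $y\ge1$. Every point of $A^{1/2}\mathbb B_2$ is within $2\rho+\sqrt{2R}=5\sqrt{2R}$ of this subset. The suboptimal selectors therefore split into at most $\sqrt G$ groups such that $\|a_g-a_k\|_2^2\le800R$ within each group.

**Step 4: Pairs certify each group.** Let the leader $k$ of a group be a member with the smallest gap. Take another member $g$. On the event $L_g\ne L_k$, the differences $L_g-L_*$ and $L_k-L_*$ are distinct elements of $\{-1,0,1\}$. Since $\Delta_k\le\Delta_g$, this implies $|F_g-F_k|\ge1/\Delta_g$. Markov's inequality, applied to both parts of (5), gives

$$P(L_g\ne L_k)\le3200R\Delta_g^2+32\Delta_g.$$

The same argument applied to $F_k$ gives $P(L_k\ne L_*)\le16M\Delta_k^2+16\Delta_k$.

Use the claims

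$$\mathbb E_Q(L_*-L_k)<-\Delta_k/2,\qquad \mathbb E_Q(L_k-L_g)<\Delta_k-\Delta_g/2.$$

Their tolerances are $\Delta_k/2$ and $\Delta_g/2$. Their lengths are $O(M+1/\Delta_k)$ and $O(R+1/\Delta_g)$. The first claim shows that $k$ is worse than $*$. Adding the two gives $\mathbb E_Q(L_*-L_g)<(\Delta_k-\Delta_g)/2\le0$. They therefore form a certificate.

By (4) and $\kappa_r\le\log_2G$, its price is $\lesssim\sqrt G\,M+GR+M\log G\lesssim GR$. □

### A.3 Proofs for Section 5

Fix $q\ge2$ and take $G$ large. Bertrand's postulate gives a prime $p>q$ with $G/8\le p^2\le G/2$. The seed $x$ is uniform on $\{0,1\}^d$. Linear forms are taken over $\mathbb F_2$.

#### A.3.1 The pool

**Lemma 10 (Nearly independent functions).** *There are $d$ with $\log_2G\le2^d\lesssim_q\log G$ and Boolean functions $\psi_{j,i}(x)$, for $j\in[q]$ and $i\in\mathbb F_p$, with two properties.*

1. *The functions $\psi_{1,i}\oplus x_1$, $\psi_{2,i}\oplus x_2$, and $\psi_{j,i}$ for $j\ge3$ depend only on $(x_3,\ldots,x_d)$.*
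2. *Condition on the values of at most $2q$ linear forms and at most $q^2-1$ of these functions. Any other one of the functions then takes each value with probability at least $1/4$.*

*Proof.* Choose the functions in part 1 independently and uniformly. Put $\eta=2^{-q^2-2q-1}$. Consider the XOR of a linear form and a nonempty set of at most $q^2$ pool functions. Its bias $\mathbb E_x(-1)^{\mathrm{XOR}}$ is either zero or an average of $2^{d-2}$ independent fair signs. It exceeds $\eta$ in absolute value with probability at most $2\exp(-2^{d-3}\eta^2)$.

There are at most $2^dG^{q^2}$ such XORs. When $2^d$ is a large enough $q$-dependent multiple of $\log G$, some choice makes all these biases at most $\eta$. Fix that choice.

In part 2, replace the linear forms by a basis of their span. There are then $m\le q^2+2q$ bits in total. Each nonempty XOR of them has bias at most $\eta$. Fourier inversion puts the probability of every pattern between $\frac12 2^{-m}$ and $\frac32 2^{-m}$. Each conditional probability is therefore at least $1/4$. □

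#### A.3.2 The witness

**Lemma 11 (Local checks that hide the seed).** *Let $\psi:\{0,1\}^d\to\{0,1\}$. There are a random witness $w$ of $O_q(d2^d)$ bits, generated from $x$ with fresh randomness, and $O_q(d2^d)$ checks. Each check reads at most three bits of $(x,y,w)$. They have three properties.*

1. *The generated witness passes every check when $y=\psi(x)$.*
2. *Any assignment that passes every check has $y=\psi(x)$.*
3. *For any $t<q$ witness bits, their conditional law given $x$ depends only on $\psi(x)$ and a fixed set of at most $2t$ coordinates of $x$.*

*Proof.* Compute $\psi$ by a circuit of $O(d2^d)$ NAND gates. Each input wire has the single share $x_i$. The output wire has the single share $y$. Every other wire has $2q$ *private shares*, uniform subject to their XOR being the wire's value. These sharings are independent across wires.

For a gate $c=\mathrm{NAND}(a,b)$, list the following *terms*: the constant $1$, the shares of $c$, and all products of a share of $a$ with a share of $b$. Pad with zeros to obtain $z_1,\ldots,z_N$ with $q\le N=O(q^2)$. The gate is correct for the XOR-decoded wires exactly when $\bigoplus_lz_l=0$.

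Place bits on the edges of the complete graph on $[N]$. Choose them uniformly subject to the XOR at each vertex $l$ being $z_l$, independently for each gate. On a connected graph, such a system is solvable whenever its right sides have XOR zero.

The witness contains the private shares, the terms, the edge bits, and the running XORs of the edge bits at each vertex. The checks verify the definition of each term, each step of each running XOR, and the equality of each final XOR with $z_l$. Part 1 follows. Summing the vertex equations counts each edge twice and gives $\bigoplus_lz_l=0$. This proves part 2.

For part 3, every witness bit other than a share is determined by the edges at one vertex of one gate. Fix a gate and a set $I$ of fewer than $N$ vertices. Any solution of the equations at $I$ extends to a full solution. Indeed, the remaining graph is connected, and its remaining right sides have XOR zero. A linear image of the uniform law on an affine space is uniform. Hence, given all shares, the edges meeting $I$ are uniform on the solutions of the equations at $I$. Their law depends only on $(z_l)_{l\in I}$.

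Each term involves at most two shares. Given all shares, the law of the $t$ chosen bits thus depends on at most $2t<2q$ shares. The private ones among these do not exhaust any wire. They are therefore independent fair bits, independent of $x$. The others are coordinates of $x$ or equal $\psi(x)$. □

#### A.3.3 The instance

There is one *hard* selector for each $g=(\alpha,\beta)\in\mathbb F_p^2$, with loss

$$\varphi_g(x)=\psi_{1,\alpha+\beta}(x)\ \wedge\ \bigoplus_{j=2}^q\psi_{j,\alpha+j\beta}(x). \tag{6}$$

By part 1 of Lemma 10, the two factors are independent fair bits. Every hard risk is therefore exactly $1/4$. Two distinct lines meet at most once, so two hard selectors share at most one pool function.

There is one *auxiliary* selector for each nonzero linear form of $x$, each pool function, and each witness bit. The pool functions have independently generated witnesses. The loss of an auxiliary selector is its bit or the complement, whichever has mean at least $1/2$. The choice is fixed, so a view reveals the bit.

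The selector $*$ has an independent Bernoulli loss with mean $1/4-\Delta$. So far there are $p^2+O_q(pd2^d)\le G$ selectors. Fill the remaining places with auxiliary selectors of constant loss one.

#### A.3.4 Proof of Theorem 7, lower statement

Fix a hard selector $g$ and a set $S\ni g$ with $|S|\le q$. By Lemma 11, $L_{S\setminus g}$ depends on $x$ only through a list of linear forms and pool functions. Each selector in $S\setminus g$ contributes at most two forms and at most $q$ pool functions. At most one of those functions appears in formula (6) for $g$.

There are at most $q-1$ such selectors. The list therefore omits one of the $q$ pool functions of $g$. Add the other $q-1$ to the list. It now has at most $2q$ forms and at most $q^2-1$ pool functions.

Given the list, the omitted function takes each value with probability at least $1/4$, by Lemma 10. One of its values makes (6) zero. Consequently,

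$$\pi:=P(L_g=1\mid L_{S\setminus g})\le3/4\quad\text{almost surely}.$$

Let $Q$ reset $L_g$ to zero with independent probability $4\Delta$. Then $g$ ties with $*$, so $Q$ is a rival. Sets without $g$ have zero divergence. For $S\ni g$, use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ and $\mathbb E\pi=1/4$ to obtain

$$\mathrm{KL}(P_S\|Q_S)=\mathbb E\,\mathrm{kl}\big(\pi,(1-4\Delta)\pi\big)\le\frac{64\Delta^2\,\mathbb E\pi}{1-4\Delta}\le32\Delta^2.$$

Lemma 2 gives $\sum_{S\ni g}n_S\ge1/(32\Delta^2)$ for every width-$q$ audit of finite expected cost. Summing over the $p^2\ge G/8$ hard selectors gives $M\ge G/(256\Delta^2)$. The expected cost is $M\Lambda/2$. □

#### A.3.5 Proof of Theorem 7, upper statement

Fix $r>q$. We give a certificate with three kinds of tests.

**Shared estimation.** Split the seed as $x=(u,v)$, where $v$ has $s-1$ bits. This is possible because $2^s\le\log_2G\le2^d$. Put $J=2^{d-s+1}$, and expand

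$$\varphi_g(u,v)=\sum_\omega\widehat\varphi_g(\omega,v)(-1)^{\omega\cdot u}.$$

Use one experiment with one document for each of the $J$ frequencies $\omega$. On that document, evaluate the coordinate selectors of $v$ and, if $\omega\ne0$, the selector for $\omega\cdot u$. The width is at most $s$. The cost is at most $sJ\lesssim_q\kappa_r$.

Let $Z_g$ be the displayed sum, with each term computed on its own document. Then $|Z_g|\le J$ and $\mathbb E_PZ_g=1/4$. Independence and Parseval's identity give

$$\mathrm{Var}_PZ_g\le\sum_\omega\mathbb E\,\widehat\varphi_g(\omega,v)^2=\mathbb E\varphi_g^2\le1.$$

Claim that $\mathbb E_QZ_g>1/4-\Delta/4$ for every hard $g$. These tests share the experiment. Their joint price is $\lesssim_q\kappa_r(1/\Delta^2+J/\Delta)$.

**Local relations.** For each linear form with at least two coordinates, check that it equals the XOR of its last coordinate and the form with that coordinate removed. These checks and the witness checks are the *inner checks*. Each has width at most three.

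A hard selector uses all the linear checks and the witness checks of its $q$ pool functions. Let $K\lesssim_qd2^d$ bound their number. Claim that each inner check fails with probability below

$$\varepsilon_0=\frac{\Delta}{8K(J+1)}.$$

The *outer check* of $g$ compares $L_g$ with formula (6) applied to the reported pool bits. It has width $q+1$. Claim that it fails with probability below $\Delta/8$.

No check ever fails under $P$, so these tests have zero variance. The outer checks have total price $O(qG/\Delta)$. There are $O_q(\sqrt G\,d2^d)$ inner checks, and $d$, $2^d$, $J$, and $K$ are all polylogarithmic in $G$. Their total price is therefore $O_q(G/\Delta)$.

**Single risks.** Claim that $\mathbb E_QL_*<1/4-3\Delta/4$. Claim also that every auxiliary risk exceeds $1/4$. These tests have price $O(1/\Delta^2+G)$.

Suppose that a law $Q$ satisfies all the claims. Let $\widetilde Z_g$ be the sum defining $Z_g$, with all terms computed on a single document. Linearity gives $\mathbb E_Q\widetilde Z_g=\mathbb E_QZ_g$.

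If the inner checks used by $g$ pass, the reported linear forms and pool bits are correct for the reported seed. Then $\widetilde Z_g$ equals formula (6) applied to the reported pool bits. Otherwise the two differ by at most $J+1$. Hence

$$\mathbb E_QL_g\ge\mathbb E_QZ_g-(J+1)K\varepsilon_0-\frac\Delta8>\frac14-\frac\Delta2>\mathbb E_QL_*.$$

Every auxiliary selector is also worse than $*$. Thus $Q$ is not a rival.

The certificate has $O_q(G)\le G^2$ tests and width at most $\max\{s,q+1\}\le r$. Its price is $\lesssim_q\kappa_r/\Delta^2+G/\Delta$. Lemma 4 completes the proof. □

#### A.3.6 Proof of Proposition 9

The proofs of Lemmas 2 and 4 apply unchanged to finite alphabets. Take a field of size $2^k\in[G,2G)$, written as bit strings, and put $\Delta=1/G$. Draw a uniform polynomial of degree below $q$. Each selector $g\ne*$ reveals its value at a different field element. The selector $*$ has an independent Bernoulli loss with mean $1/2-\Delta$.

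Any $q$ views are independent. Resetting the first bit of view $g$ to zero with probability $2\Delta$ gives a rival. On sets of size at most $q$, its divergence is $\mathbf 1\{g\in S\}\,\mathrm{kl}(1/2,1/2-\Delta)$, which is $O(\Delta^2)$. Lemma 2 gives $T_q\gtrsim G\Lambda/\Delta^2$.

For width $q+1$, use one experiment on $q$ fixed polynomial views. For every $g\ne*$, claim that the first bit of the value interpolated at $g$ has mean above $1/2-\Delta/4$. Claim also that this value differs from view $g$ with probability below $\Delta/4$. Finally, claim that $\mathbb E_QL_*<1/2-3\Delta/4$.

These claims exclude every rival. Their price is $O(q/\Delta^2+qG/\Delta)=O(q/\Delta^2)$. Lemma 4 gives $T_{q+1}\lesssim q\Lambda/\Delta^2$. □
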